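\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cz}{\mathbb{C}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\diag}{diag}

\title{Convergent matrix pencils from nonuniform samples\\ for separable reconstruction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix pencil method computes the parameters of an $n$-term signal from a number of exact samples that depends neither on the required accuracy nor on the separation of the terms. The known methods owe this to an algebraic identity that ties the building block to a special sampling pattern. We show that an analytic estimate can replace the identity when a bound on the nonlinear parameters is known. In Section 2 the structured matrix behind the pencil is obtained as the limit of a sequence of linear least squares problems. The iteration starts from zero, and with exact samples its error bound is halved in every step, for all complex coefficients and any clustering of the parameters.
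\smallskip

In Section 3, sums of $n$ complex exponentials with exponents of modulus at most $R$ are recovered from any $2n+O(\sqrt{nRh}+Rh+\log 2n)$ nodes in a disc of radius $h$. For undamped signals, any real nodes suffice whose number exceeds the Nyquist count by a fixed percentage and a multiple of $n$. Sections 4--6 treat three problems beyond the exponential one. Sums of eigenfunctions of an analytic ordinary differential operator are recovered from $O(n)$ function values in a short window around a regular point. Sums of Gaussians with unknown and different widths are recovered from $O(n^4)$ arbitrary samples in a bounded window. Sums of shifted gamma functions are recovered from $O(n)$ samples at every scale $\sigma\ge1$. In these three cases the sample counts also contain an additive term that is linear in the parameter bound.
\end{abstract}

\section{Introduction}

In a separable reconstruction problem one is given the samples
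\begin{equation}
f_j=f(t_j)=\sum_{i=1}^n\alpha_i\,g(\phi_i;t_j),\qquad j=1,\dots,N, \label{model}
\end{equation}
and has to find the coefficients $\alpha_i$ and the nonlinear parameters $\phi_i$. For $g(\phi;t)=\exp(\phi t)$ and $2n$ equidistant nodes, de Prony \cite{Prony} gave a solution, which Hua and Sarkar \cite{HS} turned into a generalized eigenvalue problem for two Hankel matrices. The method needs no starting values, and on exact data it is exact, however close the $\phi_i$ and however unequal the $\alpha_i$ may be.
\smallskip

Cuyt and Lee \cite{CL} constructed such pencils, with a selectable scale $\sigma$ and shift $\tau$, for trigonometric and hyperbolic functions, Chebyshev and spread polynomials, the sinc function and the Gaussian; see also \cite{CL26} and the algebraic framework in \cite{KRO}. Each construction rests on a functional equation of the building block $g$ and prescribes the pattern of the nodes. The Gaussians must have one known width, and the pencil given for the gamma function is restricted to $\sigma=1$. The operator based method of Peter, Plonka and Stampfer \cite{PP,SP} covers eigenfunctions of differential operators, but it needs derivatives of high order or moments of $f$, unless the operator has a suitable generalized shift.
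\smallskip

Without such identities a finite algebraic method cannot be expected. For instance, if the $t_j$ are linearly independent over the rationals, then the functions $\phi\mapsto\exp(\phi t_j)$ are algebraically independent. No matrix that depends linearly on the samples then has lower rank for all one-term signals than for general data. Yet zero estimates \cite{Tij,VP} show that finitely many arbitrary samples still determine a sum of exponentials or Gaussians with bounded parameters.
\smallskip

The algorithms available for such data give up part of de Prony's guarantee. Resampling and related reductions to the exponential case \cite{PPT,PT,Ying} commit an approximation error. Convex methods assume separation \cite{TBSR} or positivity \cite{dCG,SRR}. Alternating and reweighted iterations \cite{PBV,KM} have no global convergence guarantee. Fourier interpolation without a frequency gap \cite{CKPS} chooses its own nodes, and more of them as the precision increases; see \cite{CCSW} for recent progress. Kernels of several widths are treated approximately, from Fourier data and under separation conditions, in \cite{CT}.
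\smallskip

In this paper we keep the guarantee and give up only the finiteness of the construction. We call a class of signals with at most $n$ terms \emph{recoverable} from the distinct nodes $t_1,\dots,t_N$ if there is an iteration, depending only on the class and the nodes, that does the following with the exact samples of every signal $f$ in the class.
\begin{itemize}
\item In step $k$ it solves one linear least squares problem, of size polynomial in $N+k$.
\item The result is a structured matrix within distance $K2^{-k}\max_j|f_j|$ of a limit matrix, with $K$ independent of $f$.
\item For large $k$ this matrix delivers the number of terms and, through an eigenvalue problem of order at most $n$, all parameters with errors $O(2^{-k})$. Only here do the constants depend on $f$.
\end{itemize}
We prove recoverability for complex exponentials at arbitrary nodes, once with an asymptotically minimal number of samples (Theorem \ref{thm:exp}) and once with the sharp Nyquist constant (Theorem \ref{thm:nyq}). We then prove it for eigenfunctions of analytic differential operators from function values alone (Theorem \ref{thm:ode}), for Gaussians of unknown widths (Theorem \ref{thm:gauss}), and for the gamma function at all scales $\sigma\ge1$ (Theorem \ref{thm:gamma}). In each case the parameters are complex and subject to a known bound, which enters the number of samples. To our knowledge no method with these three properties was known for any of these classes.
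\smallskip

The iteration is a reweighted least squares method. Its weights are of the kind used for low rank recovery in \cite{FRW,MF} and for Hankel matrices in \cite{KM}. What is new is that the weights are computed at one scale and the minimization is carried out at another. A sparse signal grows only moderately from the first scale to the second, by inequalities in the spirit of Tur\'an \cite{Turan}. An error that vanishes at many nodes has to grow much faster. The difference between the two growth rates makes the iteration contract globally.

\section{Structured matrices at two scales}

We write $\|\cdot\|$ for the Euclidean and the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Matrices may have infinitely many rows, provided their columns are square summable.

\subsection{The least squares scheme}

Let $\mathcal X$ be a complex vector space that contains the unknown $f$, and let $\mathcal X_0,\mathcal X_1,\dots$ be finite dimensional subspaces. With each $x\in\mathcal X$ we associate two matrices $H(x)$ and $G(x)$ with $m$ columns and a finite vector $Sx$, all three depending linearly on $x$. We are given a vector $y\neq0$ with $\|y-Sf\|\le\eta$, and we want $H(f)$.
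\smallskip

Put $x_0=0$ and $\delta_k=2^{1-k}\|y\|$. For $k=0,1,\dots$ let
\begin{equation}
\begin{aligned}
W_k&=\delta_k\left(H(x_k)^*H(x_k)+\delta_k^2I\right)^{-1/2},\\
x_{k+1}&\in\operatorname*{argmin}_{x\in\mathcal X_k}\ \|G(x)W_k\|_F^2+\|Sx-y\|^2 .
\end{aligned}\label{iter}
\end{equation}
We use three hypotheses.
\begin{itemize}
\item[(A)] For all $v\in\cz^m$ we have $\|G(f)v\|\le\|H(f)v\|/(32\sqrt m)$.
\item[(B)] There is a unit vector $v_0$ with $H(f)v_0=0$ such that
$$\|H(e)\|\le\|G(e)v_0\|+\|Se\|\qquad\text{for all }e\in\mathcal X .$$
\item[(C)] For each $k$ there is $\tilde f_k\in\mathcal X_k$ with
$\|G(f-\tilde f_k)\|_F+\|S(f-\tilde f_k)\|\le2^{-k-4}\|H(f)\|$.
\end{itemize}
The vector $v_0$ plays the role of the Prony polynomial. It occurs in the analysis only.

\begin{theorem}\label{thm:iter}
Under {\rm(A)}, {\rm(B)} and {\rm(C)} we have $\|H(x_k)-H(f)\|\le\delta_k$ for every $k$ with $\delta_k\ge16\eta$. For exact data this is every $k$.
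\end{theorem}

\begin{proof}
By (A) we have $G(f)v_0=0$. So (B) gives $\|H(f)\|\le\|Sf\|\le\|y\|+\eta\le\delta_0$, which is the claim for $k=0$.

Assume the claim for $k$, let $\delta_{k+1}\ge16\eta$, and write $\delta=\delta_k$ and $W=W_k$. The definition of $W$ gives $\|W\|\le1$ and $\|H(x_k)W\|\le\delta$. Hence $\|H(f)W\|\le2\delta$, and by (A),
$$\|G(f)W\|_F\le\delta/16 .$$
Further, $\|W^{-1}v_0\|^2=1+\|H(x_k)v_0\|^2/\delta^2\le2$. Define a seminorm by $|e|^2=\|G(e)W\|_F^2+\|Se\|^2$. Then (B) implies
\begin{equation}
\|H(e)\|\le\sqrt2\,\|G(e)W\|+\|Se\|\le\sqrt3\,|e|,\qquad e\in\mathcal X. \label{coercive}
\end{equation}
Let $r(x)$ be the square root of the objective in \eqref{iter}. We have $r(f)\le\delta/16+\eta\le3\delta/32$. By minimality and (C),
$$r(x_{k+1})\le r(\tilde f_k)\le r(f)+|f-\tilde f_k|\le r(f)+\delta/16 .$$
Therefore $|x_{k+1}-f|\le r(x_{k+1})+r(f)\le\delta/4$, and \eqref{coercive} gives $\|H(x_{k+1}-f)\|\le\delta/2$.
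\end{proof}

The inequality $\|H(f)\|\le\|Sf\|$ also settles the case of exact data $y=0$, where $H(f)=0$.

\subsection{Generalized eigenvalue formulation}\label{sec:gep}

We first specialize to building blocks with one nonlinear parameter $z$. With a view to Section 4 we allow vector coefficients. Let $u_1,\dots,u_N$ be holomorphic on the closed unit disc with values in $\cz^p$, let $0<\rho<1$, and consider the data
\begin{equation}
f_j=\sum_{i=1}^n u_j(z_i)^T\alpha_i,\qquad |z_i|\le\rho,\quad\alpha_i\in\cz^p, \label{discmodel}
\end{equation}
with distinct $z_i$. Some $\alpha_i$ may be zero. The signal is represented by its moments $\mu_l=\sum_i\alpha_iz_i^l$, which form an element $\mu$ of the space $\mathcal X$ of square summable sequences $e=(e_l)_{l\ge0}$ in $\cz^p$. We introduce the block Hankel matrices
$$H(e)=(e_{a+b})_{0\le a<n,\ 0\le b\le n},\qquad H_\infty(e)=(e_{a+b})_{a\ge0,\ 0\le b\le n}.$$

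Suppose that exactly $\alpha_1,\dots,\alpha_\nu$ are nonzero. Let $H_0$ consist of the columns $0,\dots,\nu-1$ of $H(\mu)$, and $H_1$ of the columns $1,\dots,\nu$. Then
$$H_0=UV^T,\qquad H_1=U\diag(z_1,\dots,z_\nu)V^T,$$
where $V$ is the $\nu\times\nu$ Vandermonde matrix of the $z_i$ and $U$ has the linearly independent columns $(\alpha_iz_i^a)_{0\le a<n}$. So $H(\mu)$ has rank $\nu$, and the $z_i$ are the simple eigenvalues of the pencil $(H_1,H_0)$, that is, of $H_0^+H_1$ with $H_0^+$ the pseudoinverse. The $\alpha_i$ follow from the first column of $H(\mu)$ by a Vandermonde system.
\smallskip

If $H(\mu)$ is known up to an error $\delta_k$, then for large $k$ exactly $\nu$ singular values of the approximation exceed $\delta_k$. The remaining operations are smooth near $H(\mu)$, so they give the $z_i$ and $\alpha_i$ with errors $O(\delta_k)$. To prove recoverability it is therefore enough to verify (A), (B) and (C).

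\subsection{A criterion for recovery}

In the classical situation the monomials $1,z,\dots,z^{2n-1}$ lie in the span of the $u_j$. It is sufficient that they are exponentially close to that span. Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis of $\cz^p$.

\begin{theorem}\label{thm:crit}
Suppose that for $0\le l<2n$ and $1\le s\le p$ there is a linear combination $P_{ls}$ of $u_1,\dots,u_N$ with
\begin{equation}
\max_{|z|\le1}\|P_{ls}(z)-z^l\mathbf e_s\|\le\varepsilon:=\frac1{140\,p^{1/2}n^{3/2}}\left(\frac{1-\rho}{1+\rho}\right)^{2n}. \label{crit}
\end{equation}
Then the class \eqref{discmodel} is recoverable. Step $k$ involves $O(p(n+k))$ unknowns, with a constant that depends only on a lower bound for $1-\rho$.
\end{theorem}

\begin{proof}
Put $M=((1+\rho)/(1-\rho))^n$. We identify a function $v(z)=\sum_lv_lz^l$ in the Hardy space with its coefficient sequence, and write $\langle v,e\rangle=\sum_lv_l^Te_l$. Then $f_j=\langle u_j,\mu\rangle$. We denote by $e_{<J}$ and $e_{\ge J}$ the corresponding parts of a sequence $e$.

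Let $q(z)=\prod_{i=1}^n(z-z_i)$ and $v_0=q/\|q\|$, so that $H_\infty(\mu)v_0=0$. On the unit circle $(1-\rho)^n\le|q|\le(1+\rho)^n$. Given $v$, let $w$ be the part of the Fourier series of $v/q$ with nonnegative indices. Then $r=v-qw=q\,(v/q-w)$ is a polynomial of degree less than $n$, and
$$\|q\|\,\|w\|\le M\|v\|,\qquad\|r\|\le M\|v\|.$$
Since $\langle v,e\rangle=\langle r,e\rangle+\|q\|\langle w,H_\infty(e)v_0\rangle$, duality gives
\begin{equation}
\|e\|\le M\left(\|e_{<n}\|+\|H_\infty(e)v_0\|\right),\qquad e\in\mathcal X. \label{division}
\end{equation}

Define $Pe=(\langle P_{ls},e\rangle)_{l,s}$ and $\gamma=\sqrt{2np}\,\varepsilon M\le1/2$, and choose
$$S=2\sqrt n\,P,\qquad G=2\sqrt n\,\gamma\,H_\infty,\qquad m=n+1.$$
The vector $S\mu$ is a known linear function of the samples. By \eqref{crit} and \eqref{division},
$$\|e_{<2n}\|\le\|Pe\|+\sqrt{2np}\,\varepsilon\|e\|\le\|Pe\|+\tfrac12\|e_{<2n}\|+\gamma\|H_\infty(e)v_0\|.$$
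Together with $\|H(e)\|\le\sqrt n\,\|e_{<2n}\|$ this proves (B).

For any $v\in\cz^{n+1}$ the sequence $e=H_\infty(\mu)v$ is again a moment sequence on the points $z_i$. So $H_\infty(e)v_0=0$, while $e_{<n}=H(\mu)v$. Now \eqref{division} gives
$$\|G(\mu)v\|\le2\sqrt n\,\gamma M\|H(\mu)v\|=\frac{2\sqrt2}{140\sqrt n}\|H(\mu)v\|\le\frac{\|H(\mu)v\|}{32\sqrt{n+1}},$$
which is (A).

Finally put $\theta=(1+\rho)/2$. We apply \eqref{division} to the moment sequence $(\theta^{-l}\mu_l)$, with $z_i/\theta$ and $\rho/\theta$ in place of $z_i$ and $\rho$, and obtain
$$\|\mu_{\ge J}\|\le\theta^{J-n}\left(\frac4{1-\rho}\right)^n\|H(\mu)\|.$$
Moreover $\|G(e)\|_F+\|Se\|\le4\sqrt n\,\|e\|$. Hence (C) holds if $\mathcal X_k$ consists of the sequences that vanish from a suitable index $J=O(n+k)$ on.
\end{proof}

The building block enters the computation only through Taylor coefficients of the $P_{ls}$. A first consequence is that locally every holomorphic building block can be handled with the minimal number of samples.

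\begin{corollary}\label{cor:local}
Let $g(\cdot\,;t_1),\dots,g(\cdot\,;t_{2n})$ be holomorphic and linearly independent on a domain in $\cz$. Every point $\phi_0$ of the domain, outside a discrete set, is the centre of a disc such that the sums \eqref{model} with all $\phi_i$ in that disc are recoverable from these $2n$ nodes.
\end{corollary}

\begin{proof}
Exclude the zeros of the Wronskian of the $2n$ functions. For each $l<2n$ some linear combination then equals $(\phi-\phi_0)^l+O((\phi-\phi_0)^{2n})$. With $z=(\phi-\phi_0)/r$ the left hand side of \eqref{crit} is $O(r)$. Take $\rho=1/2$ and $r$ small.
\end{proof}

The radius in Corollary \ref{cor:local} depends on $n$ and on the nodes. In the next sections the parameter range is prescribed.

\section{Exponential and trigonometric functions}

Here $f(t)=\sum_{i=1}^n\alpha_i\exp(\phi_it)$ with $\alpha_i,\phi_i\in\cz$. A translation of $t$ only changes the $\alpha_i$.

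\subsection{Close to the minimal number of samples}

\begin{theorem}\label{thm:exp}
The exponential sums with $|\phi_i|\le R$ are recoverable from any $N$ distinct nodes in a disc of radius $h$, provided that
$$N\ge2n+7\sqrt{nRh}+16Rh+2\ln n+7 .$$
\end{theorem}

\begin{proof}
We may take the unit disc, with $R$ in place of $Rh$. Put $d=N-2n$, $\varrho=d/8$, $z=\phi/\varrho$ and $\rho=8R/d\le1/2$. Let $\omega(t)=\prod_j(t-t_j)$. Interpolate $\exp(\phi t)$ at the nodes by a polynomial in $t$, and let $P_l(z)$ be $l!\,\varrho^{-l}$ times its coefficient of $t^l$. This is a linear combination of the functions $u_j(z)=\exp(\varrho zt_j)$.

The interpolation error is $\omega(t)$ times the divided difference of $\exp(\phi\,\cdot)$ at $t_1,\dots,t_N,t$. The coefficient of $t^a$ in $\omega$ has modulus at most $\binom Na$. The coefficient of $t^b$ in the second factor is a divided difference of order $N+b$ at points of the unit disc. By the Hermite--Genocchi formula its modulus is at most $\varrho^{N+b}e^\varrho/(N+b)!$ for $|z|\le1$. Hence, for $l<2n$,
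$$|P_l(z)-z^l|\le\frac{l!}{\varrho^l}\sum_{b=0}^l\binom N{l-b}\frac{\varrho^{N+b}e^\varrho}{(N+b)!}\le e^\varrho\sum_{b=0}^l\frac{\varrho^{N-l+b}}{(N-l+b)!}\le e^{2\varrho}\frac{\varrho^d}{d!}\le\left(\frac{e^{5/4}}8\right)^d\le e^{-0.8d}.$$
In the second step we used $l!/(l-b)!\le(N+b)!/N!$.

For $\rho\le1/2$ we have $\ln\frac{1+\rho}{1-\rho}\le2.2\rho$. Since $d\ge7\sqrt{nR}+2\ln n+7$, the number $\varepsilon$ in \eqref{crit} satisfies
$$\ln(1/\varepsilon)\le5+1.5\ln n+35.2\,nR/d\le5+1.5\ln n+5.1\sqrt{nR}\le0.8d .$$
So Theorem \ref{thm:crit} applies.
\end{proof}

Fewer than $2n$ samples never suffice, because a nontrivial combination of any $2n$ exponentials then vanishes at all nodes. For $Rh=o(n)$ the theorem needs $(2+o(1))n$ samples.

\subsection{Close to the Nyquist rate}

Now let the nodes lie in a real interval of length $T$, and let $|\Im\phi_i|\le\Omega$. The function $\sin\Omega t$ shows that a statement for arbitrary nodes and $n\ge2$ requires $N>\Omega T/\pi$. This constant can be approached without any condition on the gaps between the nodes.

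\begin{theorem}\label{thm:nyq}
For every $0<\beta\le1$ there is a constant $C_\beta$ with the following property. The exponential sums with $|\Im\phi_i|\le\Omega$ and $|\Re\phi_i|\le\Lambda$ are recoverable from any $N$ distinct nodes in a real interval of length $T$, provided that
$$N\ge(1+\beta)\frac{\Omega T}\pi+C_\beta\,(n+\Lambda T).$$
\end{theorem}

\begin{proof}
All constants below depend only on $\beta$, and $C_\beta$ is chosen last. Rescale $t$ so that $T=\pi N/(1+\beta)$. Then $\Omega\le1$, $\Lambda\le1/C_\beta$ and $n\le N/C_\beta$.

We first find a place where the nodes are dense enough. For $0<\kappa\le1/2$ let
$$\chi(x)=-\max_{|w|\le\kappa}\ln\left|\tanh\frac{\pi(x+w)}4\right|\ge0 .$$
The integral of $-\ln|\tanh(\pi x/4)|$ over the real line equals $\pi$. By monotone convergence we can fix $\kappa$ and $A$ such that $\int_{-A}^A\chi\ge\pi(1-\beta/8)$. Put $Y=\beta T/(16A)$, which is a constant multiple of $N$. Extend the sampling interval by $AY$ on both sides. The mean of $\sum_j\chi((t-t_j)/Y)$ over the extended interval is at least
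$$\frac{NY\pi(1-\beta/8)}{T(1+\beta/8)}\ge(1+\beta/2)Y .$$
Move the origin to a point where the sum is at least this large. The function
$$B(t)=\prod_{j=1}^N\tanh\frac{\pi(t-t_j)}{4Y}$$
is holomorphic for $|\Im t|\le Y$ and vanishes there only at the nodes. It has modulus $1$ on the two boundary lines, and $|B(t)|\le e^{-(1+\beta/2)Y}$ for $|t|\le\kappa Y$.

Next we interpolate near the origin, using a Gaussian multiplier as in \cite{SS}. Let $\gamma=\beta/12$, let $E$ be the closed ellipse with vertices $\pm\gamma$ and $\pm(1+\gamma)\im$, and for $\phi\in E$ put $F(s)=\exp(\phi s-\gamma s^2/Y)$. From $|x|\le Y/2+x^2/(2Y)$ we get
$$|F(x\pm\im Y)|\le e^{(1+2.5\gamma)Y}e^{-\gamma x^2/(2Y)} .$$
The residue theorem on the strip gives
$$F(t)-\sum_{j=1}^N\frac{B(t)F(t_j)}{B'(t_j)(t-t_j)}=\frac{B(t)}{2\pi\im}\oint\frac{F(s)\,ds}{B(s)(s-t)} .$$
For $|t|\le\kappa Y$ and $C_\beta$ large, the right hand side is at most $e^{(2.5\gamma-\beta/2)Y}$ in modulus. Multiplication by $\exp(\gamma t^2/Y)$ costs at most $e^{\gamma Y/2}$. So on this disc $\exp(\phi t)$ differs by at most $e^{-\beta Y/4}$ from a combination of the $\exp(\phi t_j)$, with coefficients that are holomorphic in $t$ and independent of $\phi$. Differentiate at $t=0$ and use Cauchy's estimate. It follows that every monomial $\phi^l$ with $l\le\kappa Y$ is within $e^{-\beta Y/4}$ of the span of the $\exp(\phi t_j)$, uniformly on $E$.

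Finally let $z(\phi)$ map $E$ conformally onto the closed unit disc. This map and its inverse extend holomorphically across the boundary. The segment $[-\im,\im]$ is interior to $E$, so for large $C_\beta$ we have $|z(\phi_i)|\le\rho$ with a constant $\rho<1$. Truncating the Chebyshev series of $z(\phi)^l$ at degree $D$ gives a polynomial that approximates it on $E$ with error at most $C^{l+1}\vartheta^D$, where $\vartheta<1$. Since $E$ contains a disc around $0$, the moduli of the coefficients of this polynomial sum to at most $C^{l+D+1}$, after enlarging $C$. Take $D=\lfloor cN\rfloor$, with $c>0$ so small that $D\le\kappa Y$ and $C^D\le e^{\beta Y/8}$. Then for $l<2n$ the distance from $z^l$ to the span is at most
$$C^{2n}\left(\vartheta^D+e^{-\beta Y/8}\right).$$
As $n\le N/C_\beta$, condition \eqref{crit} holds for large $C_\beta$.
\end{proof}

\subsection{Related building blocks}

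A sum of $n$ sines, cosines or hyperbolic functions, with or without phase shifts, is an exponential sum with at most $2n$ terms. A sum of sinc functions becomes one after multiplication by $t$. The same holds for the four kinds of Chebyshev polynomials in the variable $\arccos t$, after multiplication by a known factor, and for the spread polynomials in the variable $\arcsin\sqrt t$, with one additional constant term. Theorems \ref{thm:exp} and \ref{thm:nyq}, with $2n+1$ in place of $n$, therefore apply to all these building blocks from \cite{CL}.

\section{Polynomial functions and other eigenfunctions}

From now on $\|u\|_r$ denotes the maximum of $|u|$ on the disc $|t|\le r$. If $N$ nodes, repetitions allowed, lie in $|t|\le h$ and $\mathcal Iu$ is the interpolating polynomial of $u$, then Hermite's integral formula gives
\begin{equation}
\|u-\mathcal Iu\|_h\le2^{1-N}\|u\|_{5h}. \label{hermite}
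\end{equation}

Let $\mathcal L=\sum_{s=0}^pc_s(t)\,d^s/dt^s$ with $p\ge1$ have coefficients that are holomorphic on the closed unit disc, and let $c_p$ have no zeros there. An affine change of variable achieves this near any regular point of an analytic operator. We consider
\begin{equation}
f=g_1+\dots+g_n,\qquad\mathcal Lg_i=\lambda_ig_i,\qquad|\lambda_i|\le R^p, \label{eig}
\end{equation}
with distinct $\lambda_i\in\cz$. Both the $\lambda_i$ and the initial values of the $g_i$ at $0$ are unknown.

\begin{theorem}\label{thm:ode}
There is a constant $C_{\mathcal L}$ such that the sums \eqref{eig} are recoverable from their values at any $N\ge C_{\mathcal L}(n+Rh)$ distinct nodes in $|t|\le h$, for every $0<h\le1/5$.
\end{theorem}

\begin{proof}
By Cauchy's estimate there is a $C_0\ge1$ such that
$$\|\mathcal Lu\|_r\le(C_0/\delta)^p\|u\|_{r+\delta},\qquad|u^{(s)}(0)|\le(C_0/\delta)^s\|u\|_\delta$$
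whenever $r+\delta\le1$ and $s<p$. Put $\varrho=2C_0n/h+2R$ and consider the functionals
$$\ell_{ls}(u)=\varrho^{-pl-s}(\mathcal L^lu)^{(s)}(0),\qquad0\le l<2n,\quad0\le s<p,$$
which are the data required in \cite{PP}. With $\delta=h/(2n)$ the estimates above give $|\ell_{ls}(u)|\le\|u\|_h$.

For $0\le a<p$ let $Y_a(z,t)$ solve $\mathcal LY_a=\varrho^pzY_a$, with derivative of order $a$ equal to $\varrho^a$ at $t=0$ and all other derivatives of order less than $p$ equal to zero there. These functions are entire in $z$. The value $\ell_{ls}(Y_a)$ is $z^l$ for $s=a$ and $0$ otherwise. For $|z|\le1$ the vector $(\varrho^{-s}Y_a^{(s)})_{s<p}$ solves a first order system whose matrix has norm at most $C_1\varrho$. So Gronwall's inequality gives $|Y_a(z,t)|\le e^{C_1\varrho|t|}$.

The samples have the form \eqref{discmodel}, with $u_j(z)=(Y_a(z,t_j))_a$, $z_i=\lambda_i/\varrho^p$ and $\rho=1/2$. The vector $(\ell_{ls}(\mathcal IY_a(z,\cdot)))_a$ is a linear combination of the $u_j(z)$. By \eqref{hermite} it differs from $z^l\mathbf e_{s+1}$ by at most $2^{1-N}\sqrt p\,e^{5C_1\varrho h}$. Since $\varrho h=2C_0n+2Rh$, condition \eqref{crit} holds for $C_{\mathcal L}$ large.
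\end{proof}

The theorem covers sparse expansions in Legendre, Jacobi, Hermite or Laguerre polynomials, and sums of Bessel functions $J_\nu(\phi_it)$ of fixed order. For example, an $n$-term Legendre expansion of degree at most $M\ge n$ is recoverable from any $Cn$ values in a window of length $cn/M$ around $0$, with absolute constants $C$ and $c$. This mean spacing has the same order as the step $\pi/M$ used for Chebyshev polynomials in \cite{CL}. Since the degrees are integers, rounding gives them exactly after finitely many steps.

\section{Distribution functions}

We now let every Gaussian have its own unknown centre and width. More generally we consider
\begin{equation}
f(t)=\sum_{i=1}^n\alpha_i\exp q_i(t),\qquad q_i(t)=a_it^2+b_it,\qquad|a_i|,|b_i|\le R, \label{gauss}
\end{equation}
with distinct pairs $(a_i,b_i)\in\cz^2$, which includes linear chirps. The variable $t$ is normalized so that the nodes lie in the unit disc.
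\smallskip

There are two nonlinear parameters per term, and Theorem \ref{thm:crit} no longer applies. We replace the Prony polynomial by a differential operator with polynomial coefficients, an idea familiar from reconstruction problems with other kinds of data \cite{Bat,GKP}. Such an operator is called normalized if the coefficients of its monomials $t^a\,d^b/dt^b$ form a unit vector. We write $X\lesssim X'$ if $X\le e^{C(n^4+R)}X'$ with an absolute constant $C$. The following estimate is proved in the appendix.

\begin{lemma}\label{lem:wr}
Let $1\le\nu\le n$ and $w_i=p_i\exp q_i$ for $i=1,\dots,\nu$, with distinct $q_i$ as in \eqref{gauss} and nonzero polynomials $p_i$ of degree at most $2n^2$. Let $L$ be a normalized constant multiple of the operator
$$e\mapsto\exp(-q_1-\dots-q_\nu)\Wr(w_1,\dots,w_\nu,e),$$
where $\Wr$ denotes the Wronskian. Then for all entire functions $e$ and $1\le r\le65$,
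$$\|e\|_r\lesssim\|e\|_{1/2}+\|Le\|_{r+1}.$$
\end{lemma}

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ such that the sums \eqref{gauss} are recoverable from any $N\ge C(n^4+R)$ distinct nodes in the unit disc.
\end{theorem}

\begin{proof}
We may assume that exactly $\alpha_1,\dots,\alpha_\nu$ are nonzero, with $\nu\ge1$. Let $\mathcal X$ be the space of entire functions and $\mathcal X_k$ the polynomials of degree less than $N+k$. With $m=(n^2+1)(n+1)$ we identify $v\in\cz^m$ with the operator
$$\sum_{a=0}^{n^2}\sum_{b=0}^nv_{ab}\,t^a\frac{d^b}{dt^b}.$$
For $u=\sum_lu_lt^l$ let $[u]_r=(r^lu_l)_{l\ge0}$. The norm of this vector is at most $\|u\|_r$, and up to a constant factor it dominates the maximum of $|u|$ on any fixed smaller disc. We define
$$H(e)v=[ve]_1,\qquad G(e)v=2^{-N/2}[ve]_{12},\qquad Se=K\,(e(t_j))_{j=1}^N .$$
Here $K=2\,n!\sqrt m\sum_j\|\ell_j\|_2$, and the $\ell_j$ are the Lagrange polynomials of the nodes.

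For each $v$ we have $vf=\sum_ip_i\exp q_i$ with $\deg p_i\le2n^2$. If this is not zero, apply Lemma \ref{lem:wr} to its nonzero terms and to $e=vf$. Then $Le=0$, so $\|vf\|_{12}\lesssim\|vf\|_{1/2}$. Hence $\|G(f)v\|\lesssim2^{-N/2}\|H(f)v\|$, and (A) holds for large $C$.

Let $v_0$ be the operator of Lemma \ref{lem:wr} for $w_i=\exp q_i$, $i\le\nu$. Its coefficients have degree at most $\nu(\nu+1)/2\le n^2$, so it is a unit vector in $\cz^m$, and $v_0f=0$. By \eqref{hermite} and the lemma,
$$\|e-\mathcal Ie\|_2\le2^{1-N}\|e\|_{10}\lesssim2^{-N}\left(\|e\|_2+\|[v_0e]_{12}\|\right).$$
For large $C$ this gives $\|e\|_2\le2\|\mathcal Ie\|_2+2^{-3N/4}\|[v_0e]_{12}\|$. Cauchy's estimate gives $\|H(e)\|\le n!\sqrt m\,\|e\|_2$, and (B) follows.

Let $\tilde f_k\in\mathcal X_k$ interpolate $f$ at the nodes and at $k$ further copies of $0$. Then $S(f-\tilde f_k)=0$. By Cauchy's estimate, \eqref{hermite} and the lemma,
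$$\|G(f-\tilde f_k)\|_F\lesssim\|f-\tilde f_k\|_{13}\lesssim2^{-N-k}\|f\|_{65}\lesssim2^{-N-k}\|f\|_{1/2}\lesssim2^{-N-k}\|H(f)\|.$$
This proves (C). So Theorem \ref{thm:iter} applies, and it remains to extract the parameters.

Nonzero polynomial multiples of distinct $\exp q_i$ are linearly independent. Therefore $vf=0$ holds exactly when $v$ annihilates $\mathcal V=\operatorname{span}\{\exp q_1,\dots,\exp q_\nu\}$. So $\nu$ is the least order of a nonzero operator in the kernel of $H(f)$, and every such operator of order $\nu$ has solution space $\mathcal V$. For large $k$, $\nu$ is thus the least $b$ for which the columns of $H(x_k)$ of order at most $b$ have a singular value not exceeding $\delta_k$.

A corresponding right singular vector $v$ is within $O(2^{-k})$ of a normalized operator of order $\nu$ that annihilates $\mathcal V$. Choose $t_*\in\{0,1,\dots,n^2\}$ where the leading coefficient of $v$ has the largest modulus. The normalized annihilators of order $\nu$ form a compact set, so this modulus stays away from zero for large $k$. Let $w$ be the row of functions in $\mathcal V$ whose Wronskian matrix at $t_*$ is the identity. Solving the differential equation $v$ by power series at $t_*$ gives the first $4n^2+1$ Taylor coefficients of $w$ with errors $O(2^{-k})$.

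Write $w=(\exp q_1,\dots,\exp q_\nu)Z$ with $Z$ invertible. Then
\begin{equation}
w'=2t\,wA+wB,\qquad A=Z^{-1}\diag(a_i)Z,\quad B=Z^{-1}\diag(b_i)Z. \label{AB}
\end{equation}
The Wronskian of the $2\nu$ entries of $w$ and $tw$ is an exponential times a nonzero polynomial of degree at most $2\nu^2$. So a nontrivial combination of these entries vanishes to order at most $2\nu^2+2\nu-1<4n^2$. Comparing $4n^2$ Taylor coefficients in \eqref{AB} therefore gives a linear system of full column rank for $A$ and $B$. For all but finitely many $\xi$, the matrix $A+\xi B$ has simple eigenvalues and its eigenvectors diagonalize both $A$ and $B$. This delivers the pairs $(a_i,b_i)$. By (B), applied to $e\in\mathcal V$, the matrix $(\exp q_i(t_j))$ has full column rank, which delivers the $\alpha_i$. All these steps are smooth and $t_*$ takes only finitely many values, so the errors remain $O(2^{-k})$.
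\end{proof}

\section{The gamma function}

The pencil in \cite[Section 6.2]{CL} for
\begin{equation}
f(t)=\sum_{i=1}^n\alpha_i\Gamma(t+\phi_i),\qquad\alpha_i,\phi_i\in\cz,\quad|\phi_i|\le R, \label{gam}
\end{equation}
uses the recurrence of the gamma function and hence samples at distance $1$. The case $\sigma>1$ is the one entry left open in the concluding table of that paper. We use the same recurrence, but apply it to an interpolant of the data.

\begin{theorem}\label{thm:gamma}
There is an absolute constant $C$ such that, for all real $\sigma\ge1$ and $\tau\ge0$ and all $N\ge C(n+R)$, the sums \eqref{gam} are recoverable from the nodes $t_j=\tau+j\sigma$, $j=1,\dots,N$. Only the nodes with $j\ge0.9N$ are used, and these avoid the poles of $f$.
\end{theorem}

\begin{proof}
Put $N'=\lfloor N/10\rfloor$, $t_*=t_N$ and $h=N'\sigma\le t_*/10$. In this proof all discs are centred at $t_*$, and $\mathcal I$ is interpolation at the last $N'$ nodes. For large $C$ we have $h\ge32n$ and $t_*\ge8R$. So $\varrho=\max(8nt_*/h,\,2R)$ is at most $t_*/4$. Define
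$$u(\phi,t)=\frac{\Gamma(t+\phi)\,\Gamma(t_*)}{\Gamma(t)\,\Gamma(t_*+\phi)},\qquad\mathcal Lv(t)=t\,\bigl(v(t+1)-v(t)\bigr).$$
Then $\mathcal Lu=\phi u$ and $u(\phi,t_*)=1$. The numbers $f_j\Gamma(t_*)/\Gamma(t_j)$ have the form \eqref{discmodel}, with $u_j(z)=u(\varrho z,t_j)$, $\rho=1/2$ and coefficients $\alpha_i\Gamma(t_*+\phi_i)$.

Let $\delta=h/(4n)\ge1$. For $r+1+\delta\le h$ we have
$$\|\mathcal Lv\|_r\le2t_*\|v'\|_{r+1}\le(2t_*/\delta)\|v\|_{r+1+\delta}\le\varrho\,\|v\|_{r+1+\delta}.$$
As $2n(1+\delta)\le h$, the functionals $\ell_l(v)=\varrho^{-l}\mathcal L^lv(t_*)$ satisfy $|\ell_l(v)|\le\|v\|_h$ for $l<2n$. They map $u(\varrho z,\cdot)$ to $z^l$.

For $|\phi|\le\varrho$ and $|t-t_*|\le5h$ we have $\Re(t+\phi)\ge t_*/4\ge1$. The series $(\ln\Gamma)''(w)=\sum_{k\ge0}(w+k)^{-2}$ then shows that $|(\ln\Gamma)''(t+\phi)|\le8/t_*$. Integration with respect to $\phi$ and $t$ gives
$$|u(\phi,t)|\le\exp(40\varrho h/t_*)\le\exp(320n+8R).$$
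By \eqref{hermite}, the combination $\ell_l(\mathcal Iu(\varrho z,\cdot))$ of the $u_j(z)$ is within $2^{1-N'}e^{320n+8R}$ of $z^l$. So \eqref{crit} holds for large $C$.
\end{proof}

\section{Conclusion}

The table lists the classes shown to be recoverable. The coefficients and parameters are complex throughout, and no separation is assumed.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
building block & parameters & nodes & sufficient number of samples\\ \hline\hline
$\exp(\phi t)$ & $|\phi|\le R$ & any, $|t|\le h$ & $2n+7\sqrt{nRh}+16Rh+2\ln n+7$\\ \hline
$\exp(\phi t)$ & $|\Im\phi|\le\Omega$, $|\Re\phi|\le\Lambda$ & any, $0\le t\le T$ & $(1+\beta)\Omega T/\pi+C_\beta(n+\Lambda T)$\\ \hline
$\mathcal Lg=\lambda g$ & $|\lambda|\le R^p$ & any, $|t|\le h\le1/5$ & $C_{\mathcal L}(n+Rh)$\\ \hline
$\exp(at^2+bt)$ & $|a|,|b|\le R$ & any, $|t|\le1$ & $C(n^4+R)$\\ \hline
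$\Gamma(t+\phi)$ & $|\phi|\le R$ & $\tau+j\sigma$, $\sigma\ge1$, $\tau\ge0$ & $C(n+R)$\\ \hline
\end{tabular}
\end{center}

The constant $2$ in the first row and the constant $1/\pi$ in the second cannot be lowered. We do not know the least exponent of $n$ for which the fourth row holds.
\smallskip

These are results about exact arithmetic. Theorem \ref{thm:iter} does cover perturbed data, since the iteration converges down to a multiple of the noise level. But the map from the samples to $y$ can amplify noise exponentially in $N$, and more if nodes nearly coincide, and the last step inherits the conditioning of the parameters. We have not studied the behaviour of the iteration in floating point arithmetic.

\section*{Appendix}

We prove Lemma \ref{lem:wr}. The factorization of $L$ through a chain of Wronskians goes back to Frobenius, and Voorhoeve and van der Poorten \cite{VP} used it to count zeros of such sums. Here it is integrated along a path that avoids the zeros of all the Wronskians. The constants $C$ and $c$ are absolute.
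\smallskip

The $w_i$ are linearly independent, so
$$\Wr(w_1,\dots,w_j)=Q_j\exp(q_1+\dots+q_j),\qquad Q_0=1,$$
with nonzero polynomials $Q_j$ of degree at most $2n^2j+j(j-1)/2\le3n^3$. Let $\mathcal Z$ be the list of the zeros of $Q_1,\dots,Q_\nu$, with multiplicities. It has at most $3n^4$ entries. Put
$$\Sigma(t)=\sum_{\zeta\in\mathcal Z}\frac1{|t-\zeta|},\qquad e_j=\frac{\Wr(w_1,\dots,w_j,e)}{\Wr(w_1,\dots,w_j)},\qquad e_0=e .$$
Then
\begin{equation}
e_j=e_{j-1}'-h_je_{j-1},\qquad h_j=q_j'+\frac{Q_j'}{Q_j}-\frac{Q_{j-1}'}{Q_{j-1}}, \label{frob}
\end{equation}
because both sides are monic differential operators of order $j$, applied to $e$, that annihilate $w_1,\dots,w_j$. For $|t|\le67$ we have $|h_j|\le CR+\Sigma$.
\smallskip

Let $\mathcal P$ consist of the segment from $\frac14e^{\im\theta}$ to $(r+1)e^{\im\theta}$ and the circle $|t|=r'$. Choose $\theta\in[0,2\pi]$ and $r'\in[r,r+1]$ uniformly at random. The area integral of $1/|t-\zeta|$ over $|t|\le66$ is bounded uniformly in $\zeta$, so the mean of $\int_{\mathcal P}\Sigma\,|dt|$ is at most $Cn^4$. The probability that $\mathcal P$ comes within distance $\delta$ of a given point is at most $C\delta$. Hence there is a path with
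\begin{equation}
\int_{\mathcal P}\Sigma\,|dt|\le Cn^4,\qquad\operatorname{dist}(\mathcal P,\mathcal Z)\ge\delta:=cn^{-4},\qquad c\le1/4 . \label{path}
\end{equation}

Within distance $\delta/2$ of $\mathcal P$ we have $|h_j|\le C(R+n^8)$. Apply \eqref{frob} and Cauchy's estimate on discs whose radii decrease in steps of $\delta/(2n)$. For $t\in\mathcal P$ and $j\le\nu$ this gives
\begin{equation}
|e_j(t)|\le\left(C(R+n^8)\right)^j\max_{|s-t|\le\delta/2}|e(s)|\lesssim\max_{|s-t|\le\delta/2}|e(s)|, \label{local}
\end{equation}
since $n\ln(R+n^8)\le8n^2+R$. In particular $|e_j|\lesssim\|e\|_{1/2}$ at the inner end point of the segment.
\smallskip

The equations \eqref{frob} form a first order system for $(e_0,\dots,e_{\nu-1})$, with inhomogeneous term $e_\nu$ and a matrix of norm at most $1+CR+\Sigma$. Gronwall's inequality along $\mathcal P$, together with \eqref{path} and the maximum principle, yields
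\begin{equation}
\|e\|_r\le\max_{\mathcal P}|e|\lesssim\|e\|_{1/2}+\max_{\mathcal P}|e_\nu| . \label{gron}
\end{equation}

Write $L=\sum_{j\le\nu}c_j(t)\,d^j/dt^j$. Then $Le=c_\nu e_\nu$, and $c_\nu$ is a constant multiple of $Q_\nu$. Applying \eqref{local} to the polynomials $e(s)=(s-t)^j/j!$ shows that $|c_j|\lesssim|c_\nu|$ on $\mathcal P$. Since $L$ is normalized and $r'\ge1$, we have $\sum_j\|c_j\|_{r'}^2\ge1$, and so $1\lesssim\max_{\mathcal P}|c_\nu|$. Moreover $|c_\nu'/c_\nu|\le\Sigma$, so by \eqref{path} the modulus of $c_\nu$ varies along $\mathcal P$ by a factor of at most $e^{Cn^4}$. Hence $1\lesssim\min_{\mathcal P}|c_\nu|$, and therefore $\max_{\mathcal P}|e_\nu|\lesssim\|Le\|_{r+1}$. With \eqref{gron} this proves the lemma. \hfill$\Box$

\end{document}
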